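# Stabilization by constant controls: the first-order decay rate for self-adjoint control operators of arbitrary sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the system $\dot z=Az+v(t)Bz$ on a Hilbert space, where $A$ generates a contraction semigroup that is not exponentially stable. Let $\sigma(\lambda)$ be the best decay rate under the control $v=-\lambda$, and let $\beta$ be the large-time observability constant of the free system. For every bounded self-adjoint $B$, with $b=\min\operatorname{spec}B$, we prove
$$\int_0^\infty\Big(\frac{\sigma(\lambda)}{\lambda}-\beta\Big)^+\frac{d\lambda}{\lambda}\le\kappa(\beta-b),\qquad \kappa=0.411\ldots,$$
and we show that $\kappa$ is optimal. We deduce that $\sigma(\lambda)/\lambda\to\beta$ as $\lambda\downarrow0$ outside a set of finite logarithmic measure, which cannot be omitted. In particular, an observability estimate is necessary and sufficient for all small gains to give a decay rate at least proportional to the gain. No sign, compactness or spectral gap assumption is needed. Versions are given for Hermitian operators on Banach spaces and for two classes of unbounded control operators.

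## I. Introduction

We study the control-affine system
$$\dot z(t)=Az(t)+v(t)Bz(t),\qquad z(0)=z_0, \tag{1}$$
on a real or complex Hilbert space $H$. The operator $A$ generates a $C_0$-semigroup of contractions $S_0(t)$, the map $B:H\to H$ is Lipschitz with $B(0)=0$, and the control is a constant $v(t)=-\lambda$. We call $\lambda>0$ the gain.

Ouzahra [11, Section III] proved that all small gains stabilize (1) uniformly exponentially if, for some $T,\delta>0$,
$$\int_0^T\operatorname{Re}\langle BS_0(t)y,S_0(t)y\rangle\,dt\ge\delta\|y\|^2,\qquad y\in H. \tag{2}$$
This theorem allows $B$ to change sign, but the necessity of (2) is treated there only for isometric semigroups and nonnegative linear $B$. For nonnegative damping, the equivalence of observability and stability goes back to Haraux [7]. Small damping of indefinite sign was studied by Freitas and Zuazua [6] for the string. Liu, Liu and Rao [10] gave sufficient conditions when $A$ is skew-adjoint with compact resolvent.

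The sufficiency theorem has since been extended to Banach spaces and unbounded operators, under continuity assumptions involving the duality map [2, 12]. In [2] the right side of (2) is weakened to $\delta\|S_0(T)y\|^2$. The closest recent result is due to Chorfi and Ouzahra [4]. For *nonnegative* self-adjoint $B$ of Miyadera–Voigt type, they show that stability for one gain, stability for all gains, and the estimate
$$\int_0^T\operatorname{Re}\langle BS_0(t)y,S_0(t)y\rangle\,dt+K\big(\|y\|^2-\|S_0(T)y\|^2\big)\ge\delta\|y\|^2 \tag{3}$$
with $K=1$ are equivalent. They also bound the small-gain decay rate from below, and note that their bound need not be optimal [4, Remark 2].

Our purpose is to obtain a converse without a sign condition, and to identify the true first-order rate. We define from the free system a number $\beta$, which is positive exactly when (3) holds for some $T,\delta>0$ and $K\ge0$. For bounded self-adjoint $B$, our main result (Theorem 7) bounds the total excess of the decay rate over $\beta\lambda$, taken over all positive gains. It has three consequences.

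- The decay rate is $\beta\lambda+o(\lambda)$ as $\lambda\downarrow0$, outside a set of finite logarithmic measure.
- Estimate (3) holds if and only if all small gains give a rate at least $c\lambda$, for some $c>0$.
- If $\beta<0$, the set of all stabilizing gains, small or large, has an explicitly bounded logarithmic measure.

The difficulty is that the decay rate is a limit as $t\to\infty$, while perturbation expansions are accurate only when $\lambda t$ is small. The two limits do not commute in general (Theorem 11). We let the gain be complex and use subharmonicity, an idea used by Vesentini [16] for spectral radii and by Herman [8] for Lyapunov exponents.

Section II defines $\beta$ and treats Lipschitz control operators. Section III proves the main theorem, and Section IV shows that it is sharp. Section V deals with Banach spaces and unbounded operators. Section VI gives applications.

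## II. Sufficient conditions for exponential stabilization

Let $L$ be a Lipschitz constant of $B$. Let $S_\lambda(t)z_0$ be the mild solution of (1) with $v=-\lambda$, and put
$$\|S_\lambda(t)\|=\sup_{y\ne0}\frac{\|S_\lambda(t)y\|}{\|y\|}.$$
This quantity is submultiplicative in $t$.

**Definition 1.** The decay rate at the gain $\lambda$ is
$$\sigma(\lambda)=\lim_{t\to\infty}\frac{-\log\|S_\lambda(t)\|}{t}=\sup_{t>0}\frac{-\log\|S_\lambda(t)\|}{t}\in(-\infty,+\infty]. \tag{4}$$
The gain is *stabilizing* if $\sigma(\lambda)>0$, that is, if the closed loop is uniformly exponentially stable.

If $S_0$ is exponentially stable, all small gains are stabilizing. **We exclude this case throughout**, so that $\|S_0(t)\|=1$ for all $t$. For $y\neq0$, set
$$q_T(y)=\frac1{\|y\|^2}\int_0^T\operatorname{Re}\langle BS_0(t)y,S_0(t)y\rangle\,dt,\qquad d_T(y)=1-\frac{\|S_0(T)y\|^2}{\|y\|^2},$$
and define
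$$m(T)=\lim_{\varepsilon\downarrow0}\ \inf\{q_T(y):d_T(y)\le\varepsilon\},\qquad \beta=\sup_{T>0}\frac{m(T)}T\in[-L,L]. \tag{5}$$
Thus only states that lose almost no energy are tested. For isometric $S_0$ and $B\ge0$, the number $\beta$ is the large-time observability constant, studied for waves in [9].

**Lemma 2.** *Let $q,d$ be real functions on a set, with $q$ bounded and $\inf d=0$. Put $m=\lim_{\varepsilon\downarrow0}\inf\{q:d\le\varepsilon\}$. Then $\inf(q+Kd)$ increases to $m$ as $K\to\infty$. Consequently, $\sup(1-d-\lambda q)$ is at least $1-\lambda m$ for all $\lambda>0$, and equals $1-\lambda m+o(\lambda)$ as $\lambda\downarrow0$.*

**Proof.** A sequence along which $d\to0$ and $q\to m$ gives $\inf(q+Kd)\le m$. For every $\varepsilon>0$,
$$\inf(q+Kd)\ge\min\Big\{\inf_{d\le\varepsilon}q,\ K\varepsilon-\sup|q|\Big\}.$$
This proves the first assertion. For the second, take $K=1/\lambda$. ∎

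In particular, $\beta>0$ if and only if (3) holds on $H$ for some $T,\delta>0$ and $K\ge0$.

**Lemma 3.** *Let $r(s)=e^s-1-s$. For every $T>0$,*
$$\|S_\lambda(T)\|=1-\lambda m(T)+o(\lambda)\qquad(\lambda\downarrow0), \tag{6}$$
$$\|S_\lambda(T)\|\ge1-\lambda m(T)-r(\lambda LT)\qquad(\lambda>0). \tag{7}$$
*Moreover, $m(T)/T\to\beta$ as $T\to\infty$.*

**Proof.** The variation of constants formula and Gronwall's inequality give
$$\|S_\lambda(t)y\|\le e^{\lambda Lt}\|y\|,\qquad \|S_\lambda(t)y-S_0(t)y\|\le(e^{\lambda Lt}-1)\|y\|.$$
Put $R_Ty=\int_0^TS_0(T-t)BS_0(t)y\,dt$. Using the formula once more, we get
$$\|S_\lambda(T)y-S_0(T)y+\lambda R_Ty\|\le r(\lambda LT)\|y\|. \tag{8}$$

Let $\tilde q_T(y)=\operatorname{Re}\langle R_Ty,S_0(T)y\rangle/\|y\|^2$. A contraction $V$ satisfies $0\le I-V^*V\le I$, and hence $\|x-V^*Vx\|^2\le\|x\|^2-\|Vx\|^2$. Taking $V=S_0(T-t)$ and $x=S_0(t)y$ yields
$$|\tilde q_T(y)-q_T(y)|\le C_T\sqrt{d_T(y)} \tag{9}$$
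with $C_T=LT$. So $\tilde q_T$ may replace $q_T$ in (5).

By (8), uniformly in $y$,
$$\frac{\|S_\lambda(T)y\|^2}{\|y\|^2}=1-d_T(y)-2\lambda\tilde q_T(y)+O(\lambda^2).$$
Again by (8),
$$\|S_\lambda(T)\|\ge\frac{\operatorname{Re}\langle S_\lambda(T)y,S_0(T)y\rangle}{\|y\|^2}\ge1-d_T(y)-\lambda\tilde q_T(y)-r(\lambda LT).$$
Lemma 2 now gives (6) and (7).

Finally, (6) and submultiplicativity give $m(T+T')\ge m(T)+m(T')$. Since $m$ is locally bounded, Fekete's lemma proves the last assertion. ∎

The next theorem identifies $\beta$ as the best rate per unit gain when the constant in front of the exponential is required to tend to $1$.

**Theorem 4.** *Let $B$ be Lipschitz with $B(0)=0$, and let $c\in\mathbb R$.*

1. *If $c<\beta$, there are $C,\lambda_0>0$ such that*
$$\|S_\lambda(t)\|\le(1+C\lambda)e^{-c\lambda t},\qquad t\ge0,\quad 0<\lambda<\lambda_0.$$
2. *If $\|S_{\lambda_k}(t)\|\le M_ke^{-c\lambda_kt}$ for all $t\ge0$, where $\lambda_k>0$ and $M_k\to1$, then $c\le\beta$.*

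**Proof.** 1) Choose $T$ with $m(T)>cT$. By (6), $\|S_\lambda(T)\|\le e^{-c\lambda T}$ for small $\lambda$. For $t=nT+s$ with $0\le s<T$,
$$\|S_\lambda(t)\|\le e^{\lambda Ls}e^{-c\lambda nT}\le e^{(L+|c|)\lambda T}e^{-c\lambda t}.$$

2) Fix $\tau>0$ and apply (7) with $T=\tau/\lambda_k$. This gives $M_ke^{-c\tau}\ge1-\beta\tau-r(L\tau)$. Let $k\to\infty$, then compare the terms of first order as $\tau\downarrow0$. ∎

**Remark 5.**

1. Estimate (2) gives $\beta\ge\delta/T$. Thus Theorem 4 contains the uniform stabilization theorem of [11].
2. Adding a Lipschitz map $B'$ with $B'(0)=0$ to $B$ changes $\beta$ by at most $\operatorname{Lip}(B')$. So the condition $\beta>0$ is robust.

## III. Bilinear systems: necessary and sufficient conditions

We now take $B$ linear and self-adjoint, and remove all restrictions on the constant in front of the exponential.

If $H$ is real, we complexify it. This preserves operator norms, and hence preserves $\sigma$ and, by (6), $\beta$. We write $\mathbb C_+=\{\operatorname{Re}\lambda>0\}$ and $x^+=\max(x,0)$. The logarithmic measure of $E\subset(0,\infty)$ is $|E|_{\log}=\int_Ed\lambda/\lambda$.

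### i. An inequality for superharmonic functions

Set
$$h(s)=\frac1{2s}\log\Big|\frac{1+s}{1-s}\Big|,\qquad \kappa=\int_0^\infty(h(s)-1)^+\frac{ds}s.$$
We have $h>1$ on $(0,1)$, and $h$ decreases from $+\infty$ to $0$ on $(1,\infty)$. It equals $1$ at the root $s_*=1.1996\ldots$ of $s\tanh s=1$. The function $-h(s)-\frac12\log|1-s^2|$ is a primitive of $(h(s)-1)/s$ and extends continuously across $s=1$. Therefore
$$\kappa=-\tfrac12\log(s_*^2-1)=0.411\ldots$$

**Lemma 6.** *Let $g:\mathbb C_+\to[0,+\infty]$ be superharmonic, with $\liminf_{\lambda\downarrow0}g(\lambda)/\lambda\le a<\infty$. Then*
$$\int_0^\infty\Big(\frac{g(\lambda)}\lambda-a\Big)^+\frac{d\lambda}\lambda\le\kappa a.$$

**Proof.** We use the Riesz decomposition and the Poisson representation of nonnegative harmonic functions [3]. They provide $c\ge0$ and positive measures $\nu$ on $\mathbb R$ and $\mu$ on $\mathbb C_+$ such that, for every $\lambda>0$,
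$$\frac{g(\lambda)}\lambda=p(\lambda)+\int\frac{G(\lambda,w)}\lambda\,d\mu(w),$$
where
$$p(\lambda)=c+\int\frac{d\nu(t)}{\lambda^2+t^2},\qquad G(\lambda,w)=\log\Big|\frac{\lambda+\bar w}{\lambda-w}\Big|.$$

Write $w=|w|e^{i\theta}$ and $s=\lambda/|w|$. Then
$$G(\lambda,w)=\operatorname{artanh}\frac{2s\cos\theta}{1+s^2}.$$
As $\lambda\downarrow0$, the quotient $G(\lambda,w)/\lambda$ tends to $\alpha(w)=2\cos\theta/|w|$, and $p(\lambda)$ increases to a limit $p_0$. Fatou's lemma gives
$$p_0+\int\alpha\,d\mu\le a.$$
This step is the familiar computation of an angular derivative; see [1].

Since $\operatorname{artanh}$ is convex on $[0,1)$ and vanishes at $0$,
$$\frac{G(\lambda,w)}\lambda\le\frac{\cos\theta}{\lambda}\operatorname{artanh}\frac{2s}{1+s^2}=\alpha(w)h(s).$$
Combining the last two inequalities with $p\le p_0$, we obtain
$$\Big(\frac{g(\lambda)}\lambda-a\Big)^+\le\int\alpha(w)\big(h(\lambda/|w|)-1\big)^+d\mu(w).$$
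Integrate against the dilation-invariant measure $d\lambda/\lambda$. By Tonelli's theorem, the right side gives $\kappa\int\alpha\,d\mu\le\kappa a$. ∎

### ii. The main theorem

**Theorem 7.** *Let $A$ generate a contraction semigroup on $H$ that is not exponentially stable. Let $B$ be bounded and self-adjoint, and put $b=\min\operatorname{spec}B$. Then $b\le\beta$, and the following hold.*

1. *We have*
$$\int_0^\infty\Big(\frac{\sigma(\lambda)}\lambda-\beta\Big)^+\frac{d\lambda}\lambda\le\kappa(\beta-b). \tag{10}$$
2. *There is a set $E$ with $|E|_{\log}<\infty$ such that*
$$\liminf_{\lambda\downarrow0}\frac{\sigma(\lambda)}\lambda=\lim_{\lambda\downarrow0,\ \lambda\notin E}\frac{\sigma(\lambda)}\lambda=\beta. \tag{11}$$
3. *If $\beta<0$, then*
$$\big|\{\lambda>0:\sigma(\lambda)\ge0\}\big|_{\log}\le\kappa\,\frac{\beta-b}{|\beta|}.$$

**Proof.** 1) For $\lambda\in\mathbb C$, let $S_\lambda$ be the semigroup generated by $A-\lambda B$. By the Dyson–Phillips series, $\lambda\mapsto S_\lambda(T)$ is entire in operator norm.

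The number $\langle(B-bI)y,y\rangle$ is real and nonnegative. Hence $A-\lambda(B-bI)$ is dissipative for every $\lambda\in\mathbb C_+$, and
$$g_T(\lambda)=-\frac1T\log\big\|e^{bT\lambda}S_\lambda(T)\big\|\ge0\qquad\text{on }\mathbb C_+.$$
The logarithm of the norm of a holomorphic Banach-valued function is subharmonic [13, §6.4]. Thus $g_T$ is superharmonic. By (6),
$$0\le\lim_{\lambda\downarrow0}\frac{g_T(\lambda)}\lambda=\frac{m(T)}T-b\le\beta-b.$$
Lemma 6, with $a=\beta-b$, gives
$$\int_0^\infty\Big(\frac{-\log\|S_\lambda(T)\|}{T\lambda}-\beta\Big)^+\frac{d\lambda}\lambda\le\kappa(\beta-b).$$
The bound does not depend on $T$. Letting $T\to\infty$ and using Fatou's lemma proves (10).

2) Theorem 4 gives $\liminf_{\lambda\downarrow0}\sigma(\lambda)/\lambda\ge\beta$. Put $f(\lambda)=(\sigma(\lambda)/\lambda-\beta)^+$. By (10), we can choose $r_k\downarrow0$ with $\int_0^{r_k}f\,d\lambda/\lambda\le4^{-k}$. The set
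$$E=\bigcup_{k\ge1}\{\lambda\in(0,r_k):f(\lambda)>2^{-k}\}$$
has logarithmic measure at most $1$, so its complement accumulates at $0$. On that complement, $f(\lambda)\to0$ as $\lambda\downarrow0$. This proves (11).

3) On the set in question, $f\ge|\beta|$. Apply (10). ∎

### iii. Characterization of decay proportional to the gain

**Corollary 8.** *Under the assumptions of Theorem 7, the following are equivalent.*

- *(a) Estimate (3) holds for some $T,\delta>0$ and $K\ge0$. For isometric $S_0$, this is estimate (2).*
- *(b) There are $c,\lambda_0>0$ such that $\sigma(\lambda)\ge c\lambda$ on $(0,\lambda_0)$.*
- *(c) For some $c>0$, the set $\{\lambda>0:\sigma(\lambda)\ge c\lambda\}$ has infinite logarithmic measure.*
- *(d) There are $c,\varepsilon>0$ such that $\langle By,y\rangle\ge c$ for every unit vector $y\in D(A)$ satisfying $\|(A-i\omega)y\|\le\varepsilon$ for some $\omega\in\mathbb R$.*

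**Proof.** Theorem 4 gives (a)⇒(b), and (b)⇒(c) is clear. If (c) holds, then (10) forces $\beta\ge c$, which gives (a).

Assume (a), and let $y$ be a unit vector with $\|(A-i\omega)y\|\le\varepsilon$. Then $\|S_0(t)y-e^{i\omega t}y\|\le\varepsilon t$, so
$$d_T(y)\le2\varepsilon T,\qquad |q_T(y)-T\langle By,y\rangle|\le\|B\|\varepsilon T^2.$$
For small $\varepsilon$, estimate (3) gives (d).

Assume (d), and let $0<\lambda\le\varepsilon/(c+2\|B\|)$. Take $\operatorname{Re}s\ge-c\lambda/2$ and a unit vector $y\in D(A)$, and put $f=(s-A+\lambda B)y$. Dissipativity gives
$$\operatorname{Re}s+\lambda\langle By,y\rangle\le\|f\|. \tag{12}$$
Suppose that $\|f\|<c\lambda/2$. Then $|\operatorname{Re}s|\le(c/2+\|B\|)\lambda$, and so $\|(A-i\operatorname{Im}s)y\|\le\varepsilon$. Now (d) and (12) give $\|f\|\ge c\lambda/2$, a contradiction.

Thus $s-A+\lambda B$ is bounded below by $c\lambda/2$ on the half-plane $\operatorname{Re}s\ge-c\lambda/2$. This half-plane meets the resolvent set of $A-\lambda B$ and contains no boundary point of the spectrum, since such points are approximate eigenvalues. The resolvent therefore exists and is bounded on it. The Gearhart–Prüss theorem [5, Theorem V.1.11] gives $\sigma(\lambda)\ge c\lambda/2$, which is (b). ∎

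**Remark 9.**

1. For $B\ge0$, inequality (10) contains the known fact that one stabilizing gain implies (3). Indeed, if (3) fails, then $\beta=b=0$. The set $\{\sigma>0\}$ is then null by (10). It is open by (4), so it is empty.
2. Self-adjointness cannot be dropped. Take $A=0$ and $B=\begin{pmatrix}1&4\\0&4\end{pmatrix}$, an example from [11]. Then $\langle By,y\rangle=(y_1+2y_2)^2$ on $\mathbb R^2$, so $\beta=0$, whereas $\sigma(\lambda)=\lambda$. For the same reason, the necessity statement of [11, Section III.iii] requires $B$ to be self-adjoint.

## IV. Optimality

### i. Finite-dimensional systems

**Theorem 10.** *The constant $\kappa$ in (10) cannot be decreased, even for real matrices with $B\ge0$ of rank one.*

**Proof.** On $\mathbb R^{n+1}$, with coordinates $(x,w_1,\dots,w_n)$, put $w_0=\sqrt2\,x-w_n$. Consider the closed-loop system
$$\dot x=n(\sqrt2\,w_n-x)-\lambda nx,\qquad \dot w_j=n(w_{j-1}-w_j)\quad(1\le j\le n).$$
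Here $B_n(x,w)=(nx,0)$, so $b=0$. Since $x(\sqrt2w_n-x)=\frac12(w_n^2-w_0^2)$, the free generator satisfies
$$\langle A_nz,z\rangle=-\frac n2\sum_{j=1}^n(w_{j-1}-w_j)^2\le0.$$
The vector $(\sqrt2,1,\dots,1)$ lies in $\ker A_n$. Testing (5) on it gives $\beta_n\le2n/(n+2)\le2$.

If $n\zeta$ is a closed-loop eigenvalue and $1+\lambda+\zeta\ne0$, elimination gives
$$(1+\zeta)^n=\frac{1-\lambda-\zeta}{1+\lambda+\zeta}. \tag{13}$$
Fix $\lambda>0$. Suppose that the rates $\sigma_n=\sigma_n(\lambda)\ge0$ tend to a finite limit $\ell$ along a subsequence. Choose eigenvalues $n\zeta_n$ with real part $-\sigma_n$.

For large $n$ we have $\operatorname{Re}(\lambda+\zeta_n)>0$, so (13) gives $|1+\zeta_n|\le1$. Hence $|\zeta_n|^2\le2\sigma_n/n\to0$. Using (13) again,
$$e^{-\ell}=\lim\Big(1-\frac{\sigma_n}n\Big)^n\le\lim|1+\zeta_n|^n=\Big|\frac{1-\lambda}{1+\lambda}\Big|.$$
Thus $\liminf_n\sigma_n(\lambda)/\lambda\ge2h(\lambda)$.

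If (10) holds for these systems with a constant $\kappa'\ge0$, then Fatou's lemma and $\beta_n\le2$ give
$$2\kappa\le\liminf_n\int_0^\infty\Big(\frac{\sigma_n(\lambda)}\lambda-2\Big)^+\frac{d\lambda}\lambda\le2\kappa'.\qquad∎$$

### ii. Exceptional gains

**Theorem 11.** *Let $(\lambda_k)$ be any sequence of positive numbers, and let $0<\varepsilon<1$. There are a skew-adjoint $A$ and a self-adjoint $B$ with $\|B\|\le1$ such that*
$$\beta\le-1+\varepsilon,\qquad \sigma(\lambda_k)\ge\lambda_k\quad\text{for all }k.$$

**Proof.** *Step 1: a system that is nilpotent at gain one.* Let
$$U=\begin{pmatrix}1&0&0\\0&0&1\\0&0&0\end{pmatrix},\qquad P=\begin{pmatrix}1&1&-1\\1&2&-1\\-1&-1&2\end{pmatrix}.$$
The quadratic form of $P$ is $|x_1+x_2-x_3|^2+|x_2|^2+|x_3|^2$, so $0<P\le4I$. Put $D=-\log(P/4)\ge0$. The matrix
$$4Ue^{-D}=UP=\begin{pmatrix}1&1&-1\\-1&-1&2\\0&0&0\end{pmatrix}$$
has cube zero.

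On $H_0=L^2(0,1;\mathbb C^3)$, let $A_0=-d/dx$ with the boundary condition $y(0)=Uy(1)$. Let $B_0$ be multiplication by $D$. Since $\|U\|=1$, the operator $A_0$ generates a contraction semigroup. This semigroup fixes the constant unit vector $y_*=(1,0,0)$.

Integration along characteristics shows that $e^{A_0-B_0}$ is multiplication by $e^{-xD}(Ue^{-D})e^{xD}$. Hence $e^{t(A_0-B_0)}=0$ for $t\ge3$.

*Step 2: all the gains at once.* Let $H_1$ be the completion of $\bigcup_nH_0^{\otimes n}$, with the embeddings $y\mapsto y\otimes y_*$. Choose $\varepsilon_k>0$ with $\|B_0\|\sum_k\varepsilon_k\le\varepsilon$. Define
$$e^{tA_1}=\bigotimes_ke^{\varepsilon_k\lambda_ktA_0},\qquad B_1=\sum_k\varepsilon_kB_0^{(k)},$$
where $B_0^{(k)}$ acts on the $k$-th factor.

The first formula is compatible with the embeddings, because $y_*$ is fixed. It defines a contraction semigroup that is strongly continuous on each $H_0^{\otimes n}$, and hence on $H_1$. This semigroup fixes $Y=y_*\otimes y_*\otimes\cdots$. Also $0\le B_1\le\varepsilon I$.

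Split off the $k$-th factor. By the Lie–Trotter formula, $e^{t(A_1-\lambda_kB_1)}$ is the tensor product of $e^{\varepsilon_k\lambda_kt(A_0-B_0)}$ with a contraction. It therefore vanishes for $t\ge3/(\varepsilon_k\lambda_k)$.

*Step 3: a conservative system.* By Sz.-Nagy's dilation theorem [15, Chapter I], there is a unitary $C_0$-group $W(t)=e^{tA}$ on a space $H\supset H_1$ such that $\Pi W(t)|_{H_1}=e^{tA_1}$ for $t\ge0$. Here $\Pi$ is the orthogonal projection onto $H_1$.

Let $M$ be the closed span of the spaces $W(t)H_1$, $t\ge0$. Put $H_+=M\ominus H_1$ and $H_-=H\ominus M$. On $M$ we have $\Pi W(t)=e^{tA_1}\Pi$, so both $M$ and $H_+$ are invariant for $t\ge0$. Thus $W(t)$ is block triangular on $H_-\oplus H_1\oplus H_+$. Its diagonal blocks are contraction semigroups $W_-(t)$, $e^{tA_1}$ and $W_+(t)$.

Set $B=I\oplus(B_1-I)\oplus I$. By the Lie–Trotter formula, $S_\lambda(t)$ is block triangular with diagonal blocks
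$$e^{-\lambda t}W_-(t),\qquad e^{\lambda t}e^{t(A_1-\lambda B_1)},\qquad e^{-\lambda t}W_+(t).$$
For $\lambda=\lambda_k$ and large $t$, the middle block is zero. The spectral radius of $S_{\lambda_k}(t)$, which equals $e^{-t\sigma(\lambda_k)}$, is then at most $e^{-\lambda_kt}$.

Finally, $W(t)Y$ is a unit vector whose projection onto $H_1$ is $Y$, so $W(t)Y=Y$. Hence $\beta\le\langle BY,Y\rangle\le-1+\varepsilon$. ∎

**Remark 12.** Let $(\lambda_k)$ enumerate the positive rationals. The stabilizing gains then form an open dense subset of $(0,\infty)$, although (3) fails. By Theorem 7, this set has logarithmic measure at most $\kappa\varepsilon/(1-\varepsilon)$. So $E$ cannot be removed from (11), and a sequence of gains tending to zero would not suffice in Corollary 8(c).

## V. Extensions

### i. Banach state spaces

Let $S_0$ be a contraction semigroup on a Banach space $X$, not exponentially stable, and define $R_T$ as in Lemma 3. For $y\ne0$ and $\varphi\in X^*$ with $\|\varphi\|=1$, put
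$$q_T(y,\varphi)=\frac{\operatorname{Re}\varphi(R_Ty)}{\|y\|},\qquad d_T(y,\varphi)=1-\frac{\operatorname{Re}\varphi(S_0(T)y)}{\|y\|}.$$
Define $m(T)$ and $\beta$ by (5), with the infimum taken over such pairs. No regularity of the duality map is assumed.

**Theorem 13.** *With these definitions, Theorem 4 holds on $X$. Suppose in addition that $X$ is complex, that $B$ is bounded and linear, and that for some $b\in\mathbb R$,*
$$\|e^{-\lambda B}\|\le e^{-b\operatorname{Re}\lambda},\qquad\operatorname{Re}\lambda\ge0. \tag{14}$$
*Then the conclusions of Theorem 7 hold with this $b$.*

Condition (14) says that $B$ is Hermitian with lower bound $b$. It holds for multiplication by a bounded real function $a\ge b$ on $L^p$, $1\le p<\infty$.

**Proof.** Estimate (8) is valid on $X$. With the Hahn–Banach theorem, it shows that $\|S_\lambda(T)\|$ differs from $\sup(1-d_T-\lambda q_T)$ by at most $r(\lambda LT)$. Lemma 2 gives (6) and (7), and Theorem 4 follows as before. By (6), the two definitions of $\beta$ agree in Hilbert spaces.

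Under (14), the Lie–Trotter formula gives $\|e^{bT\lambda}S_\lambda(T)\|\le1$ on $\mathbb C_+$. This was the only use of self-adjointness in the proof of Theorem 7. ∎

### ii. Unbounded control operators

Let $H$ be a complex Hilbert space. We consider two classes.

**(MV) Miyadera–Voigt operators.** The operator $B$ is self-adjoint, $D(A)\subset D(B)$, and
$$\int_0^1\|BS_0(t)y\|\,dt\le k\|y\|,\qquad y\in D(A).$$
We use (5) with $y\in D(A)$. For $|\lambda|k<1$, the operator $A-\lambda B$ with domain $D(A)$ generates a semigroup $S_\lambda$. On $[0,1]$ it is given by the norm-convergent Dyson–Phillips series [5, Section III.3]. This is the class of [4] without the sign condition.

**(WP) Feedback around a passive well-posed system.** This class covers boundary and point actions. Take a well-posed linear system [14] with semigroup $S_0$, whose input $u$ and output $\eta$ take values in a Hilbert space $\mathcal U$. Thus
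$$z(t)=S_0(t)y+\Phi_tu,\qquad \eta|_{[0,t]}=\Psi_ty+F_tu,$$
where $\Phi_t,\Psi_t,F_t$ are bounded for the norms of $H$ and $L^2(0,t;\mathcal U)$. Assume the passivity inequality
$$\|z(t)\|^2-\|y\|^2\le2\operatorname{Re}\langle u,\eta\rangle_{L^2(0,t;\mathcal U)}. \tag{15}$$
Close the loop by $u=-\lambda J\eta$, with $J$ bounded and self-adjoint on $\mathcal U$. For a collocated output $\eta=Cz$, this corresponds formally to $B=C^*JC$. Here we put
$$q_T(y)=\frac{\langle J\Psi_Ty,\Psi_Ty\rangle}{\|y\|^2}.$$
If $|\lambda|\,\|J\|\,\|F_1\|<1$, the feedback theorem [14, Section 7.1] gives the closed-loop semigroup
$$S_\lambda(t)=S_0(t)-\lambda\Phi_tJ(I+\lambda F_tJ)^{-1}\Psi_t.$$

**Theorem 14.** *In both classes, $\beta$ is finite and (11) holds for some $E$ with $|E|_{\log}<\infty$. In particular, $\beta>0$ if and only if $\sigma(\lambda)\ge c\lambda$ for some $c>0$ and all small $\lambda>0$. In class (MV), if $B\ge bI$ for some $b\in\mathbb R$, then (10) also holds.*

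**Proof.** *Step 1: the expansion (6).* Choose $\rho>0$ with $\rho k<1$ in class (MV), or $\rho\|J\|\|F_1\|<1$ in class (WP). By the above formulas and the semigroup law, each $S_\lambda(T)$ is holomorphic near the disc $|\lambda|\le\rho$. Write $S_\lambda(T)=S_0(T)-\lambda R_T+O(\lambda^2)$.

In class (MV), $R_T$ is given on $D(A)$ by the same integral as before. The proof of (9) applies with $C_T=k\lceil T\rceil$.

In class (WP), $R_T=\Phi_TJ\Psi_T$. For a unit vector $y$, put $f=\Phi_T^*S_0(T)y-\Psi_Ty$ and $C=1+2\|F_T\|$. Expanding (15) gives
$$2\operatorname{Re}\langle u,f\rangle\le d_T(y)+C\|u\|^2.$$
The choice $u=f/C$ yields $\|f\|^2\le Cd_T(y)$. Since $\tilde q_T(y)-q_T(y)=\operatorname{Re}\langle J\Psi_Ty,f\rangle$, we obtain (9) again.

As in Lemma 3, the expansion (6) holds and $m$ is superadditive. Splitting $[0,T]$ into unit intervals gives $|q_T|\le C'\lceil T\rceil$, so $\beta=\lim m(T)/T$ is finite. By (4) and (6), $\liminf_{\lambda\downarrow0}\sigma(\lambda)/\lambda\ge\beta$.

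*Step 2: a local form of (10).* For imaginary $\lambda$ with $|\lambda|\le\rho$, the operator $S_\lambda(1)$ is a contraction, by dissipativity or by (15). Let $\gamma$ be a Lipschitz constant of $\lambda\mapsto S_\lambda(1)$ on the disc. Then $\|S_\lambda(1)\|\le e^{\gamma\operatorname{Re}\lambda}$ on the half-disc $D_+=\{|\lambda|<\rho\}\cap\mathbb C_+$. For integers $n\ge1$, the function
$$g_n(\lambda)=\gamma\operatorname{Re}\lambda-\frac1n\log\|S_\lambda(n)\|$$
is therefore nonnegative and superharmonic on $D_+$. By (6), $\lim_{\lambda\downarrow0}g_n(\lambda)/\lambda\le a:=\gamma+\beta$.

The map $\psi(\lambda)=\lambda/(1-\lambda^2/\rho^2)$ sends $D_+$ conformally onto $\mathbb C_+$ and $(0,\rho)$ onto $(0,\infty)$, with $\psi'(0)=1$. Lemma 6, applied to $g_n\circ\psi^{-1}$, gives
$$\int_0^\rho\Big(\frac{g_n}\psi-a\Big)^+\frac{\psi'}\psi\,d\lambda\le\kappa a.$$
On $(0,\rho/2)$ we have $\psi'/\psi\ge1/\lambda$ and
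$$\Big(\frac{g_n}\lambda-a\Big)^+\le\frac43\Big(\frac{g_n}\psi-a\Big)^++\frac{4a\lambda^2}{3\rho^2}.$$
Integrating and applying Fatou's lemma as $n\to\infty$, we obtain
$$\int_0^{\rho/2}\Big(\frac{\sigma(\lambda)}\lambda-\beta\Big)^+\frac{d\lambda}\lambda\le\Big(\frac{4\kappa}3+\frac16\Big)a.$$
Now (11) follows as in Theorem 7.

*Step 3: class (MV) with $B\ge bI$.* By [4, (2.2)], applied to $B-bI$, the best constant in $\int_0^\tau\|BS_0(t)y\|dt\le k(\tau)\|y\|$ tends to $0$ as $\tau\downarrow0$. Hence $S_\lambda$ exists for all complex $\lambda$, and $S_\lambda(T)$ is entire. Since $A-\lambda(B-bI)$ is dissipative for $\lambda\in\mathbb C_+$, the proof of (10) applies unchanged. ∎

In particular, Theorem 14 gives the optimal small-gain coefficient for the nonnegative dampings of [4].

## VI. Applications

**Example 15 (Schrödinger equation with almost periodic damping).** On $L^2(\mathbb R)$, consider
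$$z_t=iz_{xx}+v(t)a(x)z.$$
Here $a$ is real and Bohr almost periodic, with coefficients
$$a_\xi=\lim_{R\to\infty}\frac1{2R}\int_{-R}^Ra(x)e^{-i\xi x}dx.$$
The free generator has no eigenvalues, so perturbation theory for isolated eigenvalues does not apply. We claim that
$$\beta=a_0-\sup_{\xi\ne0}|a_\xi|. \tag{16}$$

Both sides are continuous in the uniform norm of $a$, so we may assume that $a$ is a trigonometric polynomial. The number $m(T)/T$ is the bottom of the spectrum of $B_T=\frac1T\int_0^TS_0(-t)BS_0(t)\,dt$. With $\chi(s)=\int_0^1e^{ist}dt$,
$$\widehat{B_Ty}(k)=\sum_\xi a_\xi\,\chi\big(T\xi(2k-\xi)\big)\,\hat y(k-\xi).$$

For the finitely many frequencies $\xi\ne0$, choose disjoint intervals $I_\xi$ of equal length centred at $\xi/2$. Restricting the $\xi$-th term to $k\in I_\xi$ changes it by $O(1/T)$ in norm. The restricted term $V_\xi$ maps $L^2(I_{-\xi})$ to $L^2(I_\xi)$. It has norm $|a_\xi|$, and $V_\xi^*=V_{-\xi}$.

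Thus, up to $O(1/T)$, the operator $B_T-a_0I$ is the orthogonal sum of a zero operator and the blocks
$$\begin{pmatrix}0&V_\xi\\V_\xi^*&0\end{pmatrix},\qquad\xi>0.$$
The spectrum of such a block has minimum $-|a_\xi|$. Letting $T\to\infty$ proves (16).

By Corollary 8, all small gains give a rate at least proportional to the gain if and only if $a_0>\sup_{\xi\ne0}|a_\xi|$. We give one example of each sign.

- Let $a=1+\sum_{j=1}^N\cos(\xi_jx)$, with rationally independent $\xi_j$. Then $\beta=1/2$ for every $N$, although $\inf a=1-N$.
- Let $a=1+3\cos x+\cos(\sqrt2x)$. Then $\beta=-1/2$ and $b=-3$. The mean of $a$ is positive, yet the stabilizing gains have total logarithmic measure at most $5\kappa<2.06$.

**Example 16 (Semilinear heat equation).** Let $\Omega$ be a bounded connected Lipschitz domain. On real $L^2(\Omega)$, consider
$$z_t=\Delta z+v(t)f(x,z),\qquad\partial_\nu z=0.$$
Assume that $f(x,s)$ is measurable in $x$, uniformly Lipschitz in $s$, and vanishes at $s=0$. Estimate (2) fails for every such $f$, as one sees by testing it on Neumann eigenfunctions of high frequency.

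Let $\bar y$ be the mean of $y$, and let $\mu_1>0$ be the first nonzero Neumann eigenvalue. Then
$$d_T(y)\ge(1-e^{-2\mu_1T})\frac{\|y-\bar y\|^2}{\|y\|^2}.$$
Hence $q_T(y)-q_T(\bar y)\to0$ uniformly as $d_T(y)\to0$. Constant states have $d_T=0$, so
$$\beta=\inf_{s\ne0}\frac1{s|\Omega|}\int_\Omega f(x,s)\,dx.$$
If this number is positive, Theorem 4 shows that all small gains stabilize the equation, uniformly in the initial state. No pointwise sign condition on $sf(x,s)$ is needed.

## VII. Conclusion

For contraction semigroups and bounded self-adjoint control operators of arbitrary sign, the observability constant $\beta$ is the first-order decay rate under constant controls, outside a set of gains of finite logarithmic measure. Its positivity characterizes decay at a rate at least proportional to all small gains. Neither the exceptional set nor self-adjointness can be dropped, and the constant in (10) is optimal.

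Two cases are not settled here. If $\beta=0$ and $B$ changes sign, the rate is $o(\lambda)$ outside the exceptional set, and our results do not determine its sign. For nonlinear or non-self-adjoint $B$, we prove a converse only under the restriction $M_k\to1$ of Theorem 4.
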